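\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\DQ}{\mathbb{DQ}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\0}{\mathbf{0}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{example}[Thm]{Example}
\newtheorem{ReK}[Thm]{Remark}

\begin{document}

\title{An exact minimax principle for eigenvalues of dual and multidual quaternion Hermitian matrices}
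\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax principle of Ling, Qi and Yan gives the least value that the maximum of the Rayleigh quotient of a dual quaternion Hermitian matrix can take under $r$ linear constraints. We determine all values that this maximum can take. For constraints with linearly independent standard parts, we determine the joint range of all the constrained minimax values: a list of dual numbers occurs if and only if it interlaces the eigenvalues, and still does so after the substitution $\epsilon\mapsto-\epsilon$. Interlacing alone is not sufficient. The results hold for multidual quaternions, where $\epsilon^N=0$, for every $N$. The proof rests on a combinatorial splitting theorem, which also yields a local version of the Fan--Pall imbedding theorem for eigenvalues depending analytically on one real parameter.
\end{abstract}

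\section{Introduction}

Dual quaternions go back to Clifford \cite{Cl73}. A unit dual quaternion encodes a rotation together with a translation, and for this reason dual quaternion matrices occur in formation control and in simultaneous localization and mapping \cite{CQ24,QC24}. When derivatives of higher order are needed, as in higher-order kinematics \cite{Co26}, one uses an infinitesimal unit with $\epsilon^N=0$ in place of $\epsilon^2=0$. The resulting numbers are called multidual.

Qi, Ling and Yan \cite{QLY22} ordered the dual numbers lexicographically, and Qi and Luo \cite{QL21} proved that dual quaternion Hermitian matrices are unitarily diagonalizable. On this basis, Ling, Qi and Yan \cite{LQY22} obtained the minimax principle
\begin{equation}\label{LQY}
\lambda_k=\min_{B}\ \max_{B^*\vx=\0,\ \vx_\st\neq\0}\ \frac{\vx^*A\vx}{\vx^*\vx}
\end{equation}
for the eigenvalues $\lambda_1\geq\cdots\geq\lambda_m$ of such a matrix $A$, where $B$ has $k-1$ columns. Ling, He and Qi \cite{LHQ22} then gave a minimax principle and a Weyl type inequality for singular values, and Ling and Qi \cite{LQ24} derived a Sturm interlacing theorem for dual complex Hermitian matrices. These results bound the constrained extreme values, but do not say which values between the bounds occur. For complex matrices this question was settled by Fan and Pall \cite{FP57}: every list that interlaces the eigenvalues is the spectrum of a compression. Over the dual numbers their theorem is false. For instance, the Rayleigh quotient of $\diag(1,-1)$ never equals $1-\epsilon$.

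In this paper we settle the question for dual quaternions, and for multidual quaternions with any $N$. Let $\widetilde p$ denote the result of replacing $\epsilon$ by $-\epsilon$ in $p$. A system of $r<m$ constraints with independent standard parts leaves $m-r$ minimax values $\mu_1\geq\cdots\geq\mu_{m-r}$, the first of which is the inner maximum in (\ref{LQY}). Our main result, Theorem \ref{Main}, states that a list $\mu$ arises in this way if and only if
$$
\mu\ \text{interlaces}\ \lambda\qquad\text{and}\qquad\widetilde\mu\ \text{interlaces}\ \widetilde\lambda .
$$
From it we obtain the exact range of each single minimax value (Theorem \ref{Range}). Formula (\ref{LQY}) gives the least element of one of these ranges.

The difficulty lies in sufficiency. The classical proof imposes one constraint at a time and builds the intermediate spectra by comparing entries of $\lambda$ and $\mu$. The substitution $\epsilon\mapsto-\epsilon$ changes these comparisons, and the analogous two-order criterion for the diagonal of a Hermitian matrix is in fact false (Remark \ref{SH}). We proceed differently. We add the same auxiliary entries to both lists so that the problem splits into $r$ problems with one constraint each, solve these, and then remove the auxiliary entries by reflections.

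Section \ref{Prelim} collects the facts that we need on multidual numbers and matrices. Section \ref{Split} proves the splitting theorem. In Section \ref{Analytic} we use it to construct compressions with prescribed analytic eigenvalues near a given parameter value. Section \ref{Minimax} contains the exact minimax principle, its explicit form for dual quaternions, and a proof that eigenvalues need not exist once there are two independent infinitesimal units. Section \ref{Concl} concludes the paper.

\section{Preliminaries}\label{Prelim}

\subsection{Dual and multidual numbers}

For $N\geq1$, let $\D_N=\R[\epsilon]/(\epsilon^N)$. Thus $\D_1=\R$, and $\D_2$ is the algebra of dual numbers. The standard part of $p=p_0+p_1\epsilon+\cdots+p_{N-1}\epsilon^{N-1}$ is $p_\st=p_0$, and $p$ is \emph{appreciable} if $p_\st\neq0$. We write $p>q$ if the first nonzero coefficient of $p-q$ is positive. This is a total order, which for $N=2$ is the order of \cite{QLY22}. Sums and products of nonnegative elements are nonnegative. By the geometric and binomial series, an appreciable element is invertible, and a positive appreciable element has a positive appreciable square root.

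The \emph{mirror image} of $p$ is $\widetilde p=\sum_i(-1)^ip_i\epsilon^i$. The map $p\mapsto\widetilde p$ is an automorphism of $\D_N$. For $N\geq2$ it does not preserve the order.

By a \emph{germ} we mean the germ at $t=0$ of a real-valued analytic function of a real variable. Taking the Taylor polynomial of degree less than $N$ and writing $\epsilon$ for $t$ is a ring homomorphism from germs onto $\D_N$. If germs $p(t)$ and $q(t)$ have distinct images $p,q\in\D_N$, then for all small $t>0$,
\begin{equation}\label{orders}
p>q\iff p(t)>q(t),\qquad\quad\widetilde p>\widetilde q\iff p(-t)>q(-t).
\end{equation}

\subsection{Multidual quaternions and multidual quaternion matrices}

Let $\Q$ denote the quaternions, and let $\DQ_N=\Q\otimes_\R\D_N$. The dual quaternions are $\DQ_2$. Conjugation acts on the quaternion coefficients, and its fixed elements form the central subalgebra $\D_N$. Standard parts, appreciability and mirror images of scalars, vectors and matrices are defined as above. The mirror map respects products and the conjugate transpose $A\mapsto A^*$. Every $q\in\DQ_N$ is a power of $\epsilon$ times an appreciable element, so $\bar qq\geq0$. A square matrix is invertible if and only if its standard part is invertible.

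We write $[\0]$ for the set of vectors that are not appreciable, and $\Nul(B^*)=\{\vx\mid B^*\vx=\0\}$. A matrix $B\in\DQ_N^{m\times r}$ is \emph{regular} if $B_\st$ has rank $r$; we allow $r=0$. A matrix $X$ is \emph{partially unitary} if $X^*X=I$. The Gram--Schmidt process applies to the columns of a regular matrix, because all norms that occur in it are appreciable. In particular, every partially unitary matrix can be completed to a unitary matrix.

\begin{Prop}\label{Kernel}
Let $B\in\DQ_N^{m\times r}$ with $r<m$. There is a partially unitary $X\in\DQ_N^{m\times(m-r)}$ with $B^*X=O$. If $B$ is regular, then $\Nul(B^*)=X\,\DQ_N^{m-r}$ for every such $X$.
\end{Prop}

\begin{proof}
We use induction on $r$, taking $X=I$ for $r=0$. Write $B=[\epsilon^s\vb,B']$ with $\vb$ appreciable and $0\leq s\leq N$. Complete $\vb(\vb^*\vb)^{-1/2}$ to a unitary matrix by a block $X_1$. By induction there is a partially unitary $X_2$ of size $(m-1)\times(m-r)$ with $(X_1^*B')^*X_2=O$, and we take $X=X_1X_2$.

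If $B$ is regular, then $[B,X]$ and $B^*B$ have invertible standard parts. So every vector has the form $\vx=B\vy+X\vz$, and $B^*\vx=B^*B\vy$ vanishes exactly when $\vy=\0$.
\end{proof}

\section{Interlacing of multidual numbers and splitting of charges}\label{Split}

\begin{Def}
Let $\lambda$ and $\mu$ be lists of $m$ and $n=m-r$ elements of $\D_N$, where $0\leq r\leq m$. We say that $\mu$ \emph{interlaces} $\lambda$ if, after both lists have been sorted in nonincreasing order,
$$
\lambda_j\geq\mu_j\geq\lambda_{j+r},\qquad j=1,\ldots,n.
$$
\end{Def}

We write $\widetilde\lambda$ for the list of mirror images of the entries of $\lambda$. It has to be sorted afresh when this definition is applied to it.

It is convenient to express interlacing by counting, as is often done for real numbers; see, for example, \cite{ZCLW19}. In this section we also allow $N=0$, with $\D_0=\{0\}$. A \emph{charge} on $\D_N$ is a function $\delta:\D_N\to\mathbb Z$ with finite support. Its \emph{degree} is the sum of its values, and its mirror image is $\widetilde\delta(x)=\delta(\widetilde x)$. If the support of $\delta$ consists of $x_1>\cdots>x_p$, we put
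$$
H(\delta)=\{\delta(x_1)+\cdots+\delta(x_i)\mid 0\leq i\leq p\}.
$$
This set contains $0$ and the degree of $\delta$. For a list $\lambda$, let $[\lambda]$ be the charge that assigns to each $x$ its multiplicity in $\lambda$.

\begin{Def}
Let $r,a,b$ be integers. A charge $\delta$ has \emph{type} $(r;a,b)$ if both $a+H(\delta)$ and $b+H(\widetilde\delta)$ are contained in $\{0,1,\ldots,r\}$.
\end{Def}

\begin{Prop}\label{Count}
Let $\lambda$ and $\mu$ have lengths $m$ and $m-r$. Then $[\lambda]-[\mu]$ has type $(r;0,0)$ if and only if $\mu$ interlaces $\lambda$ and $\widetilde\mu$ interlaces $\widetilde\lambda$.
\end{Prop}

\begin{proof}
Sort the lists, and let $n_\lambda(z)$ be the number of entries of $\lambda$ that are at least $z$. Then $\lambda_j\geq z$ if and only if $n_\lambda(z)\geq j$. Hence the inequalities $\lambda_j\geq\mu_j$ say that $n_\lambda\geq n_\mu$, and the inequalities $\mu_j\geq\lambda_{j+r}$ say that $n_\lambda\leq n_\mu+r$. The set $H([\lambda]-[\mu])$ consists of $0$ and the values of $n_\lambda-n_\mu$. The same argument applies to the mirror images.
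\end{proof}

Let $N\geq1$. Each element of $\D_N$ is uniquely of the form $c+\epsilon y$ with $c\in\R$ and $y\in\D_{N-1}$. The \emph{fibre} of $\delta$ over $c$ is the charge $\delta_c(y)=\delta(c+\epsilon y)$ on $\D_{N-1}$. We denote its degree by $d_c$, and put $s_c=\sum_{c'>c}d_{c'}$. The next lemma uses the recursive way in which polynomial graphs change order at a common point; see Ghys \cite{Gh13}.

\begin{Lem}\label{Fibre}
Let $N\geq1$. A charge $\delta$ on $\D_N$ has type $(r;a,b)$ if and only if, for every $c\in\R$, the fibre $\delta_c$ has type $(r;\,a+s_c,\,r-b-s_c-d_c)$.
\end{Lem}

\begin{proof}
The elements $c+\epsilon y$ are ordered first by $c$ and then by $y$. Their mirror images $c-\epsilon\widetilde y$ are ordered first by $c$ and then by the reverse of the order of $\widetilde y$. Therefore
\begin{equation}\label{heights}
H(\delta)=\bigcup_{c\in\R}\big(s_c+H(\delta_c)\big),\qquad
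H(\widetilde\delta)=\bigcup_{c\in\R}\Big(s_c+d_c-H\big(\widetilde{(\delta_c)}\big)\Big).
\end{equation}
It remains to note that $b+s_c+d_c-h$ lies between $0$ and $r$ if and only if $(r-b-s_c-d_c)+h$ does.
\end{proof}

We now prove the splitting theorem. Only its last assertion is needed later, but the induction requires the general form, and in particular condition (ii).

\begin{Thm}\label{Splitting}
Let $N\geq0$ and $r\geq1$, and let $\delta$ be a charge on $\D_N$ of type $(r;a,b)$ and degree $d$. Let $(a^{(l)},b^{(l)},d^{(l)})$, $l=1,\ldots,r$, be integer triples with sum $(a,b,d)$ such that

{\rm(i)} $a^{(l)}$, $b^{(l)}$, $a^{(l)}+d^{(l)}$ and $b^{(l)}+d^{(l)}$ belong to $\{0,1\}$ for every $l$;

{\rm(ii)} the differences $a^{(l)}-b^{(l)}$ are all nonnegative or all nonpositive.

\noindent Then $\delta=\delta^{(1)}+\cdots+\delta^{(r)}$, where $\delta^{(l)}$ has type $(1;a^{(l)},b^{(l)})$ and degree $d^{(l)}$. In particular, a charge of type $(r;0,0)$ and degree $r$ is a sum of $r$ charges of type $(1;0,0)$ and degree $1$.
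\end{Thm}

\begin{proof}
We use induction on $N$. For $N=0$, put $\delta^{(l)}(0)=d^{(l)}$. This charge has the required type by (i).

Let $N\geq1$. Let $c_1>\cdots>c_p$ be the real numbers $c$ with $\delta_c\neq0$, where possibly $p=0$. Choose auxiliary real numbers $e_i$ with
$$
e_0>c_1>e_1>c_2>\cdots>c_p>e_p .
$$
Let $L=\{l\mid a^{(l)}=b^{(l)}\}$. For $l\notin L$, condition (i) gives $a^{(l)}+b^{(l)}=1$ and $d^{(l)}=0$. Put
$$
T_0=\{l\in L\mid a^{(l)}=1\},\qquad S_{p+1}=\{l\in L\mid a^{(l)}+d^{(l)}=1\},\qquad h=|T_0|.
$$
Then $|S_{p+1}|=h+d$. By (ii), the numbers $a$ and $b$ are $h$ and $h+r-|L|$ in some order. By (\ref{heights}), $s_c$ and $s_c+d_c$ belong to both $H(\delta)$ and $H(\widetilde\delta)$. Since $\delta$ has type $(r;a,b)$, it follows that $h+s_c$ and $h+s_c+d_c$ lie between $0$ and $|L|$. For $1\leq i\leq p$ we may therefore define
$$
S_i=\{\text{the $h+s_{c_i}$ smallest elements of $L$}\},\qquad
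T_i=\{\text{the $h+s_{c_i}+d_{c_i}$ largest elements of $L$}\}.
$$
Then $|T_i|=|S_{i+1}|$ for $0\leq i\leq p$. We write $S_i(l)$ and $T_i(l)$ for the indicator functions of these sets, and construct the charges $\delta^{(l)}$ fibre by fibre.

First let $c=c_i$. By Lemma \ref{Fibre}, $\delta_c$ has type $(r;a+s_c,r-b-s_c-d_c)$. Consider the triples
\begin{equation}\label{triples}
\big(S_i(l),\ 1-T_i(l),\ T_i(l)-S_i(l)\big)\quad(l\in L),\qquad\quad
\big(a^{(l)},\ 1-b^{(l)},\ 0\big)\quad(l\notin L).
\end{equation}
They satisfy (i). Since $\sum_{l\notin L}a^{(l)}=a-h$ and $\sum_{l\notin L}b^{(l)}=b-h$, their sum is $(a+s_c,\,r-b-s_c-d_c,\,d_c)$. The difference of the first two entries is $S_i(l)+T_i(l)-1$ for $l\in L$, and $0$ for $l\notin L$. An initial segment and a final segment of $L$ are disjoint or cover $L$, so (ii) holds too. The induction hypothesis splits $\delta_c$ according to (\ref{triples}), and we take the $l$th summand as the fibre of $\delta^{(l)}$ over $c_i$.

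Next, let the fibre of $\delta^{(l)}$ over $e_i$ have the value $S_{i+1}(l)-T_i(l)$ at $0\in\D_{N-1}$ and vanish elsewhere. These $r$ fibres have sum zero, because $|T_i|=|S_{i+1}|$. Let all remaining fibres be zero. Then $\sum_l\delta^{(l)}=\delta$.

It remains to check the degree and type of $\delta^{(l)}$. If $l\notin L$, all its fibres have degree $0$ and type $(1;a^{(l)},1-b^{(l)})$, and Lemma \ref{Fibre} gives the claim. Let $l\in L$, so that $a^{(l)}=b^{(l)}=T_0(l)$. Start from this number and add the degrees of the fibres of $\delta^{(l)}$ in decreasing order of $c$. The running total passes through
$$
T_0(l),\ S_1(l),\ T_1(l),\ \ldots,\ T_p(l),\ S_{p+1}(l).
$$
Hence $\delta^{(l)}$ has degree $S_{p+1}(l)-T_0(l)=d^{(l)}$. If $\alpha,\beta\in\{0,1\}$ are the totals just before and just after $c$, Lemma \ref{Fibre} requires the fibre over $c$ to have type $(1;\alpha,1-\beta)$. For $c=c_i$ this holds by (\ref{triples}). Any other fibre has the value $\beta-\alpha$ at $0$ and vanishes elsewhere. It has the required type because $\alpha+\{0,\beta-\alpha\}=\{\alpha,\beta\}$ and $1-\beta+\{0,\beta-\alpha\}=\{1-\beta,1-\alpha\}$. This completes the induction.

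The last assertion is the case in which every triple is $(0,0,1)$.
\end{proof}

\section{Compressions of analytic diagonal matrices}\label{Analytic}

Let $\lambda$ and $\mu$ be lists of $m$ and $n$ germs. We write $\mu\preceq\lambda$ if there is an $m\times n$ matrix $X$ of germs with
\begin{equation}\label{compress}
X^\top X=I_n,\qquad X^\top\diag(\lambda)X=\diag(\mu).
\end{equation}
This holds trivially if $\mu$ is empty or $\mu=\lambda$. The relation is not affected by permuting either list. By taking direct sums, $\mu\preceq\lambda$ and $\mu'\preceq\lambda'$ imply $(\mu,\mu')\preceq(\lambda,\lambda')$.

For one constraint we use the classical residue formula (see \cite{FP57,Go73}). Interlacing on both sides of $t=0$ is what allows its square roots to be taken analytically.

\begin{Lem}\label{One}
Let $\lambda_1,\ldots,\lambda_p,\mu_1,\ldots,\mu_{p-1}$ be distinct germs. If $\mu(t)$ interlaces $\lambda(t)$ for all small $t\neq0$, then $\mu\preceq\lambda$.
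\end{Lem}

\begin{proof}
We work in the field of quotients of germs. An element of this field that is positive for all small $t\neq0$ has even order at $0$ and a positive leading coefficient, so it is a square in the field. Consider the partial fraction expansion
$$
\frac{\prod_j(z-\mu_j)}{\prod_i(z-\lambda_i)}=\sum_{i=1}^p\frac{w_i}{z-\lambda_i},\qquad
w_i=\frac{\prod_j(\lambda_i-\mu_j)}{\prod_{k\neq i}(\lambda_i-\lambda_k)} .
$$
For small $t\neq0$ the $2p-1$ values are distinct. By interlacing, the numerator and denominator of $w_i(t)$ have equally many negative factors. Thus $w_i(t)>0$, and $w_i=v_i^2$ for some $v_i$ in the field.

Put $\Lambda=\diag(\lambda)$, $\vv=(v_1,\ldots,v_p)^\top$ and $\vy_j=(\Lambda-\mu_jI)^{-1}\vv$. Setting $z=\mu_k$ in the expansion gives $\vy_k^\top\vv=0$. Hence $\vy_k^\top\Lambda\vy_j=\mu_j\vy_k^\top\vy_j$ for all $j,k$. By symmetry, $\vy_k^\top\vy_j=0$ for $j\neq k$. Moreover, $\vy_j^\top\vy_j$ is positive for small $t\neq0$, so it is a square $\nu_j^2$. The matrix $X$ with columns $\vy_j/\nu_j$ satisfies (\ref{compress}). Its entries are bounded by $1$, so they have no pole at $0$.
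\end{proof}

The next lemma removes an entry that is common to both lists.

\begin{Lem}\label{Cancel}
If $(\mu,c)\preceq(\lambda,c)$ for some germ $c$, then $\mu\preceq\lambda$.
\end{Lem}

\begin{proof}
Let $[X,\vv]$ realize $(\mu,c)\preceq(\lambda,c)$, with last column $\vv$. Let $\vu$ be the last coordinate vector, and put $G=\diag(\lambda,c)-cI$. Then
\begin{equation}\label{G}
G\vu=\0,\qquad X^\top G\vv=\0,\qquad\vv^\top G\vv=0,\qquad X^\top GX=\diag(\mu)-cI.
\end{equation}
Replacing $\vv$ by $-\vv$ if necessary, assume that $\vu^\top\vv\leq0$ at $t=0$. For $\vw=\vu-\vv$, the germ $\vw^\top\vw=2-2\vu^\top\vv$ is then invertible. The Householder reflection $R=I-2\vw\vw^\top/(\vw^\top\vw)$ is an orthogonal matrix of germs with $R\vv=\vu$. So the columns of $Y=RX$ are orthonormal and orthogonal to $\vu$.

We have $Y=X+\vw\vz^\top$ for some $\vz$, while (\ref{G}) gives $X^\top G\vw=\0$ and $\vw^\top G\vw=0$. Hence $Y^\top GY=X^\top GX$, that is, $Y^\top\diag(\lambda,c)Y=\diag(\mu)$. The last row of $Y$ is zero, and deleting it proves $\mu\preceq\lambda$.
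\end{proof}

We can now prove a local analytic version of the theorem of Fan and Pall.

\begin{Thm}\label{AFP}
Let $\lambda$ and $\mu$ be lists of $m$ and $n\leq m$ germs. Then $\mu\preceq\lambda$ if and only if $\mu(t)$ interlaces $\lambda(t)$ for all small $t\neq0$ of either sign.
\end{Thm}

\begin{proof}
Necessity is Cauchy's interlacing theorem for real symmetric matrices. For sufficiency, let $r=m-n$. Choose $N\geq1$ so large that distinct germs in the two lists have distinct images in $\D_N$. For each $x\in\D_N$ fix one germ with image $x$, using the given germs for their own images, and identify $x$ with this germ. By (\ref{orders}) and Proposition \ref{Count}, the charge $\delta=[\lambda]-[\mu]$ has type $(r;0,0)$ and degree $r$. If $r=0$, then $\delta=0$ and the lists agree up to order.

Let $r\geq1$. By Theorem \ref{Splitting}, $\delta=\sum_{l=1}^r\delta^{(l)}$, where each $\delta^{(l)}$ has type $(1;0,0)$ and degree $1$. The values of $\delta^{(l)}$ are differences of elements of $\{0,1\}$. Thus $\delta^{(l)}=[\lambda^{(l)}]-[\mu^{(l)}]$, where all entries of these two lists are distinct and $\lambda^{(l)}$ has one more entry than $\mu^{(l)}$. Proposition \ref{Count}, (\ref{orders}) and Lemma \ref{One} give $\mu^{(l)}\preceq\lambda^{(l)}$.

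Concatenating these lists, we obtain $\mu'\preceq\lambda'$ with $[\lambda']-[\mu']=[\lambda]-[\mu]$. Then $(\mu,\mu')\preceq(\mu,\lambda')$, and $(\mu,\lambda')$ is a permutation of $(\lambda,\mu')$. We remove the entries of $\mu'$ one at a time by Lemma \ref{Cancel}, and obtain $\mu\preceq\lambda$.
\end{proof}

\section{Exact minimax principle for eigenvalues of multidual quaternion Hermitian matrices}\label{Minimax}

Throughout this section $N\geq1$. We first need unitary diagonalization. For $N=2$ it is due to Qi and Luo \cite{QL21}. In general it is a truncated quaternion form of Rellich's theorem (see \cite[Chapter II]{Ka76}, and \cite{Gu26} for symmetric matrices over formal power series). We include the standard argument.

\begin{Thm}\label{Spectral}
For every Hermitian $A\in\DQ_N^{m\times m}$ there are a unitary $U=[\vu_1,\ldots,\vu_m]$ and $\lambda_1\geq\cdots\geq\lambda_m$ in $\D_N$ such that $A=U\diag(\lambda_1,\ldots,\lambda_m)U^*$.
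\end{Thm}

\begin{proof}
We use induction on $m+N$. The case $m=1$ is trivial, and $N=1$ is the spectral theorem for quaternion Hermitian matrices \cite{Zh97}. By that theorem we may assume that $A_\st$ is real and diagonal.

If $A=cI+\epsilon A'$ with $c$ real and $A'$ Hermitian, diagonalize $A'$ modulo $\epsilon^{N-1}$ by induction. Lift the diagonalizing matrix to $\DQ_N$ and apply the Gram--Schmidt process. This does not change it modulo $\epsilon^{N-1}$, so the resulting unitary matrix diagonalizes $A$.

Otherwise we may assume that $A_\st=\diag(D_1,D_2)$, where $D_1$ and $D_2$ have no common diagonal entry. Suppose that the upper right block of $A$ is $\epsilon^jE$ modulo $\epsilon^{j+1}$, where $j\geq1$ and $E$ is a quaternion matrix. Solve $D_1Z-ZD_2=-E$ entrywise, and put $K=\left[\begin{smallmatrix}O&Z\\-Z^*&O\end{smallmatrix}\right]$. Then $V=\exp(\epsilon^jK)$ is unitary, and the off-diagonal blocks of $V^*AV$ vanish modulo $\epsilon^{j+1}$. After at most $N-1$ such steps the matrix is block diagonal, and induction applies to its two blocks.
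\end{proof}

We fix such a decomposition, and write $\rho(\vx)=(\vx^*\vx)^{-1}\vx^*A\vx\in\D_N$ for appreciable $\vx$. The following lemma extends (\ref{LQY}) to all $N$, by the argument of \cite{LQY22}.

\begin{Lem}\label{CF}
Let $1\leq k\leq m$. For every $B\in\DQ_N^{m\times(k-1)}$ there is a unit vector $\vx\in\Nul(B^*)$ with $\rho(\vx)\geq\lambda_k$. If $B$ is regular, then $\rho$ has a maximum on $\Nul(B^*)\backslash[\0]$. For $B=[\vu_1,\ldots,\vu_{k-1}]$ this maximum is $\lambda_k$.
\end{Lem}

\begin{proof}
Let $U_k=[\vu_1,\ldots,\vu_k]$. Proposition \ref{Kernel}, applied to $U_k^*B$, gives a unit vector $\vy\in\DQ_N^k$ with $B^*U_k\vy=\0$. Then $\rho(U_k\vy)=\sum_{i\leq k}\lambda_i\bar y_iy_i\geq\lambda_k$.

A unit vector orthogonal to $\vu_1,\ldots,\vu_{k-1}$ has the form $\vx=\sum_{i\geq k}\vu_iy_i$. So $\rho(\vx)=\sum_{i\geq k}\lambda_i\bar y_iy_i\leq\lambda_k$, with equality at $\vu_k$. This proves the last assertion. Finally, let $B$ be regular and let $X$ be as in Proposition \ref{Kernel}. The last assertion, applied to $X^*AX$ with no constraints, shows that the maximum exists.
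\end{proof}

In particular, the eigenvalues $\lambda_k=\lambda_k(A)$ do not depend on $U$. The eigenvalues of $\widetilde A$ are the entries of $\widetilde\lambda$, in general in a different order. In \cite{LQY22} the minimum in (\ref{LQY}) is written over all $B$. The next example shows that it has to be read over those $B$ for which the inner maximum exists.

\begin{example}
Let $N=2$, $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $B=(0,\epsilon)^\top$. The constraint says that $x_2$ is not appreciable, so all constrained values of $\rho$ have standard part zero. Since $\rho((1,s\epsilon)^\top)=2s\epsilon$ for every $s\in\R$, there is no maximum.
\end{example}

Let $B\in\DQ_N^{m\times r}$ be regular, where $0\leq r<m$, and put $n=m-r$. The \emph{constrained minimax values} of $A$ are
\begin{equation}\label{mu}
\mu_j(B)=\min_{\substack{C\in\DQ_N^{m\times(j-1)}\\ [B,C]\ \text{regular}}}\ \ \max_{\vx\in\Nul([B,C]^*)\backslash[\0]}\rho(\vx),\qquad j=1,\ldots,n.
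\end{equation}
Thus $\mu_1(B)$ is the inner maximum in (\ref{LQY}) for $k=r+1$.

\begin{Lem}\label{Ritz}
Let $B$ be regular and let $X$ be as in Proposition \ref{Kernel}. The extrema in {\rm(\ref{mu})} are attained, and $\mu_j(B)=\lambda_j(X^*AX)$.
\end{Lem}

\begin{proof}
The vectors in $\Nul([B,C]^*)\backslash[\0]$ are the $X\vy$ with $\vy\in\Nul((X^*C)^*)\backslash[\0]$. The kernel of $X_\st^*$ is the range of $B_\st$, so $[B,C]$ is regular exactly when $X^*C$ is. Every $n\times(j-1)$ matrix $D$ equals $X^*C$ for $C=XD$. Now apply Lemma \ref{CF} to $X^*AX$.
\end{proof}

We now come to the main result.

\begin{Thm}[Exact minimax principle]\label{Main}
Let $N\geq1$, and let $A\in\DQ_N^{m\times m}$ be Hermitian with eigenvalue list $\lambda$. Let $0\leq r<m$ and $n=m-r$, and let $\mu=(\mu_1,\ldots,\mu_n)$ be a nonincreasing list in $\D_N$. The following statements are equivalent.

{\rm(a)} There is a regular $B\in\DQ_N^{m\times r}$ with $\mu_j(B)=\mu_j$ for $j=1,\ldots,n$.

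{\rm(b)} There is a partially unitary $X\in\DQ_N^{m\times n}$ with $X^*AX=\diag(\mu)$.

{\rm(c)} $\mu$ interlaces $\lambda$, and $\widetilde\mu$ interlaces $\widetilde\lambda$.
\end{Thm}

\begin{proof}
(a) $\Rightarrow$ (b): Take $X$ from Lemma \ref{Ritz}, and multiply it on the right by a unitary matrix that diagonalizes $X^*AX$.

(b) $\Rightarrow$ (a): Complete $X$ to a unitary matrix $[B,X]$ and use Lemma \ref{Ritz}.

(b) $\Rightarrow$ (c): Apply Lemma \ref{CF} to $X^*AX$ with the constraint matrix $X^*[\vu_1,\ldots,\vu_{j-1}]$. It gives a unit vector $\vy$ such that $\rho(X\vy)\geq\mu_j$ and $X\vy$ is orthogonal to $\vu_1,\ldots,\vu_{j-1}$. The same lemma for $A$ gives $\rho(X\vy)\leq\lambda_j$. Hence $\mu_j\leq\lambda_j$. For $-A$ and the index $n+1-j$, this inequality reads $\mu_j\geq\lambda_{j+r}$. So $\mu$ interlaces $\lambda$. Since $\widetilde X$ is partially unitary and $\widetilde X^*\widetilde A\widetilde X=\diag(\widetilde\mu)$, the same argument, after a permutation of columns, shows that $\widetilde\mu$ interlaces $\widetilde\lambda$.

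(c) $\Rightarrow$ (b): Regard the entries of $\lambda$ and $\mu$ as polynomials in $t$ of degree less than $N$. By (\ref{orders}), $\mu(t)$ interlaces $\lambda(t)$ for all small $t\neq0$. Theorem \ref{AFP} gives a matrix of germs that satisfies (\ref{compress}). Its image $Y\in\D_N^{m\times n}$ satisfies the same identities over $\D_N$, and we take $X=UY$.
\end{proof}

The proof also applies with $\R$ or $\mathbb C$ in place of $\Q$, since $Y$ has real coefficients. Next we determine the range of each single minimax value. Put
$$
W(A)=\big\{\theta\in\D_N\ \big|\ \lambda_m(A)\leq\theta\leq\lambda_1(A),\quad\lambda_m(\widetilde A)\leq\widetilde\theta\leq\lambda_1(\widetilde A)\big\}.
$$
By Theorem \ref{Main} with $n=1$, this is exactly the set of values of $\rho$.

\begin{Thm}\label{Range}
Let $A\in\DQ_N^{m\times m}$ be Hermitian, and let $0\leq r<m$.

{\rm(a)} For $1\leq j\leq m-r$, the values of $\mu_j(B)$ over all regular $B\in\DQ_N^{m\times r}$ form the set
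$$
\{\theta\in W(A)\mid\lambda_{j+r}\leq\theta\leq\lambda_j\}.
$$

{\rm(b)} The maxima of $\rho$ on $\Nul(B^*)\backslash[\0]$, over all $B\in\DQ_N^{m\times r}$ for which the maximum exists, form the set $\{\theta\in W(A)\mid\theta\geq\lambda_{r+1}\}$. Likewise, the minima form the set $\{\theta\in W(A)\mid\theta\leq\lambda_{m-r}\}$.
\end{Thm}

\begin{proof}
(a) Every $\mu_j(B)$ lies in the stated set by Theorem \ref{Main}. Conversely, let $\theta$ lie in this set, and put $n=m-r$. It suffices to find a partially unitary $m\times n$ matrix $X$ such that $X^*AX$ is diagonal with $j$th largest entry $\theta$. If $\theta$ is an entry of $\lambda$, then $\theta=\lambda_i$ for some $j\leq i\leq j+r$, and we take
$$
X=[\vu_1,\ldots,\vu_{j-1},\vu_i,\vu_{j+r+1},\ldots,\vu_m].
$$

Otherwise, attach to each $i$ the pair of signs of $\lambda_i-\theta$ and $\widetilde{\lambda_i}-\widetilde\theta$. Since $\theta\in W(A)$, both signs occur in each coordinate. A subset of $\{+,-\}^2$ with this property contains two opposite pairs. So there are $p,q$ such that $\lambda_p>\theta>\lambda_q$ and $\widetilde\theta$ lies between $\widetilde{\lambda_p}$ and $\widetilde{\lambda_q}$. Theorem \ref{Main} for $\diag(\lambda_p,\lambda_q)$ gives a unit vector $\vx$ in the span of $\vu_p$ and $\vu_q$ with $\rho(\vx)=\theta$. At least $j$ eigenvalues exceed $\theta$, and at least $n-j+1$ are less than $\theta$. Among the $\vu_i$ with $i\neq p,q$ we can therefore choose $j-1$ with $\lambda_i>\theta$ and $n-j$ with $\lambda_i<\theta$. Together with $\vx$ they form the required $X$.

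(b) If the maximum exists, it lies in $W(A)$ because it is a value of $\rho$, and it is at least $\lambda_{r+1}$ by Lemma \ref{CF}. All such numbers occur by (a) with $j=1$. The statement on minima follows by passing to $-A$.
\end{proof}

For $N=2$, the two formulas of the minimax principle in \cite{LQY22} state that the first set in (b) has least element $\lambda_{r+1}$ and the second has greatest element $\lambda_{m-r}$.

For dual quaternions, condition (c) of Theorem \ref{Main} can be written in terms of real numbers. Let $N=2$ and $c\in\R$. Let $c+\alpha_1\epsilon\geq\cdots\geq c+\alpha_p\epsilon$ be the entries of $\lambda$ with standard part $c$, and let $c+\beta_1\epsilon\geq\cdots\geq c+\beta_q\epsilon$ be those of $\mu$. Put
$$
h=\#\{i\mid(\lambda_i)_\st>c\}-\#\{j\mid(\mu_j)_\st>c\},\qquad d=p-q,\qquad g=\min\{h,\ r-h-d\}.
$$

\begin{Cor}\label{Dual}
For $N=2$, the statements of Theorem \ref{Main} hold if and only if $\mu_\st$ interlaces $\lambda_\st$ and, for every $c$ common to these two real lists,
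\begin{equation}\label{dualineq}
\alpha_{i+g+d}\leq\beta_i\leq\alpha_{i-g},\qquad i=1,\ldots,q.
\end{equation}
Here an inequality is omitted if the index of $\alpha$ lies outside $\{1,\ldots,p\}$.
\end{Cor}

\begin{proof}
Condition (c) implies that the standard parts interlace, so we may assume that they do. Then $h$ and $h+d$ lie between $0$ and $r$. Hence $g\geq0$ and $g+d=\min\{h+d,r-h\}\geq0$. Let $\delta=[\lambda]-[\mu]$. By Proposition \ref{Count} and Lemma \ref{Fibre}, (c) holds if and only if each fibre $\delta_c=[\alpha]-[\beta]$ has type $(r;h,r-h-d)$. The mirror map is the identity on $\D_1$, so this means that $-g\leq n_\alpha-n_\beta\leq g+d$. This is automatic if $p=0$ or $q=0$. Otherwise it is equivalent to (\ref{dualineq}), as in the proof of Proposition \ref{Count}.
\end{proof}

Ordinary interlacing gives only $\alpha_{i+r-h}\leq\beta_i\leq\alpha_{i-h}$. The following example shows the difference.

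\begin{example}
Let $A=\diag(1,-1)$. For $N\geq2$, the number $1-\epsilon$ lies between the eigenvalues but is not a value of $\rho$, because its mirror image exceeds $1$. In contrast, $1-\epsilon^2$ is a value of $\rho$.

Now let $N=2$, $A=\diag(2,0,-2)$ and $r=1$. The list $(1,-\epsilon)$ interlaces the eigenvalues. By Theorem \ref{Range}, each of $\mu_1(B)=1$ and $\mu_2(B)=-\epsilon$ can be achieved. They cannot be achieved together, because $(1,\epsilon)$ does not interlace $(2,0,-2)$.
\end{example}

\begin{ReK}\label{SH}
One might expect that every classical existence theorem carries over to dual numbers once its inequalities are imposed on the mirror images too. This fails for the Schur--Horn theorem. Let $N=2$ and
$$
\lambda=(1,\ \epsilon,\ 0,\ -\epsilon,\ -1),\qquad\tau=\big(\tfrac12,\ \tfrac12-\epsilon,\ 2\epsilon,\ -\tfrac12,\ -\tfrac12-\epsilon\big).
$$
Comparing partial sums shows that $\lambda$ majorizes $\tau$ and $\widetilde\lambda$ majorizes $\widetilde\tau$. Suppose that $V=(v_{ij})$ is unitary and $V^*\diag(\lambda)V$ has diagonal $\tau$. Since $(\tau_1+\tau_2)_\st=1$, the first row of $V_\st$ is supported on columns $1,2$. Since $(\tau_4+\tau_5)_\st=-1$, its last row is supported on columns $4,5$. Hence $\bar v_{13}v_{13}=\bar v_{53}v_{53}=0$, and $\tau_3=\epsilon(\bar v_{23}v_{23}-\bar v_{43}v_{43})\leq\epsilon$. This contradicts $\tau_3=2\epsilon$.
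\end{ReK}

Finally, we explain why we work with a single infinitesimal unit. Let $\mathcal R=\R\oplus\mathfrak m$ be a finite-dimensional commutative real algebra, where $\mathfrak m$ is a nilpotent ideal. Call a vector over $\Q\otimes\mathcal R$ appreciable if it is nonzero modulo $\mathfrak m$. The proof below uses the familiar two-parameter example of perturbation theory; see \cite[Chapter II]{Ka76}.

\begin{Prop}\label{Maximal}
Suppose that for every $2\times2$ Hermitian matrix $A$ over $\Q\otimes\mathcal R$ there are $\lambda\in\Q\otimes\mathcal R$ and an appreciable $\vx$ with $A\vx=\vx\lambda$. Then $\mathcal R\cong\D_N$ for some $N$.
\end{Prop}

\begin{proof}
Suppose that $p,q\in\mathfrak m$ are linearly independent modulo $\mathfrak m^2$. Let $A=pS+qT$, where $S=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$ and $T=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Let $A\vx=\vx\lambda$, and let $\vx_0\neq\0$ be the reduction of $\vx$ modulo $\mathfrak m$. Reducing the equation modulo $\mathfrak m$ gives $\lambda\in\Q\otimes\mathfrak m$. Reducing it modulo $\mathfrak m^2$ and comparing coefficients gives $S\vx_0=\vx_0\alpha$ and $T\vx_0=\vx_0\beta$ for some $\alpha,\beta\in\Q$. As $S$ and $T$ are Hermitian involutions, $\alpha,\beta\in\{1,-1\}$. But $ST+TS=O$ gives $2\alpha\beta=0$, a contradiction. Thus $\dim\mathfrak m/\mathfrak m^2\leq1$, so $\mathcal R$ is generated by one nilpotent element.
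\end{proof}

\section{Conclusion}\label{Concl}

We have determined the joint range of the minimax values of a Hermitian matrix over $\DQ_N$ under regular linear constraints, for every $N$. It is described by two systems of interlacing inequalities, one for each sign of $\epsilon$. We have also found all values of the constrained maximum and minimum under any given number $r<m$ of linear constraints, regular or not. For $N=2$, the minimax principle of Ling, Qi and Yan gives one endpoint of each of these two sets. By Remark \ref{SH}, the corresponding problem for the diagonal entries needs further conditions, and we have not determined them.

\begin{thebibliography}{99}

\bibitem{Cl73} W.K. Clifford, Preliminary sketch of biquaternions, \emph{Proc. London Math. Soc.} 4 (1873) 381--395.

\bibitem{Co26} D. Condurache, Arbitrary-order Hermite interpolation of rigid-motion jets via hyper-multidual quaternions, arXiv:2608.27000, 2026.

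\bibitem{CQ24} C. Cui and L. Qi, A power method for computing the dominant eigenvalue of a dual quaternion Hermitian matrix, \emph{J. Sci. Comput.} 100 (2024), article 21.

\bibitem{FP57} K. Fan and G. Pall, Imbedding conditions for Hermitian and normal matrices, \emph{Canad. J. Math.} 9 (1957) 298--304.

\bibitem{Gh13} \'E. Ghys, Intersecting curves (variation on an observation of Maxim Kontsevich), \emph{Amer. Math. Monthly} 120 (2013) 232--242.

\bibitem{Go73} G.H. Golub, Some modified matrix eigenvalue problems, \emph{SIAM Rev.} 15 (1973) 318--334.

\bibitem{Gu26} R. Gutin, Automating the derivation of advanced algorithms in numerical linear algebra using associative algebras with involution, arXiv:2611.14831, 2026.

\bibitem{Ka76} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, Berlin, 1976.

\bibitem{LHQ22} C. Ling, H. He and L. Qi, Singular values of dual quaternion matrices and their low-rank approximations, \emph{Numer. Funct. Anal. Optim.} 43 (2022) 1423--1458.

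\bibitem{LQ24} C. Ling and L. Qi, Quasi-determinant and right eigenvalues of dual quaternion matrices, arXiv:2404.19348, 2024.

\bibitem{LQY22} C. Ling, L. Qi and H. Yan, Minimax principle for eigenvalues of dual quaternion Hermitian matrices and generalized inverses of dual quaternion matrices, arXiv:2203.03161, 2022.

\bibitem{QC24} L. Qi and C. Cui, Eigenvalues of dual Hermitian matrices with application in formation control, arXiv:2403.10308, 2024.

\bibitem{QLY22} L. Qi, C. Ling and H. Yan, Dual quaternions and dual quaternion vectors, \emph{Commun. Appl. Math. Comput.} 4 (2022) 1494--1508.

\bibitem{QL21} L. Qi and Z. Luo, Eigenvalues and singular values of dual quaternion matrices, arXiv:2111.12211, 2021.

\bibitem{Zh97} F. Zhang, Quaternions and matrices of quaternions, \emph{Linear Algebra Appl.} 251 (1997) 21--57.

\bibitem{ZCLW19} S.-N. Zheng, X. Chen, L.L. Liu and Y. Wang, Inertia indices and eigenvalue inequalities for Hermitian matrices, arXiv:1910.01966, 2019.

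\end{thebibliography}

\end{document}
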